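# A Sharp Trace Barrier for Lipschitz Memoryless Feedback Between the Species of a Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalise, Moschen, and Pavliotis stabilize multi-species McKean–Vlasov gradient flows on the torus by acting on one species and measuring all of them. We ask what is lost when the feedback measures fewer species and has no memory. Suppose that some species are actuated and exactly the others are measured. Over all Lipschitz memoryless laws, possibly nonlinear and time-dependent, the optimal local decay rate is the minimum of two Hautus thresholds and of the mean eigenvalue of the Wasserstein Hessian on the modes coupling the two groups. This mean is negative in their Kuramoto experiment, so no such law stabilizes it exponentially. One scalar filter removes this barrier. We also find the optimal rate of time-invariant linear laws for a chain of Kuramoto communities at the uniform state, actuated at one end and measured at the other. Finally, measuring only the actuated species loses no rate. One input more than the full-state minimum always suffices, and time-invariant linear laws can need it.

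## I. Introduction

In a system of interacting populations, the population that can be stimulated need not be the one that can be observed. An example is the suppression of neural synchrony by stimulating one population and recording another [1]. For multi-species McKean–Vlasov gradient flows, Kalise, Moschen, and Pavliotis [2] solve the actuation part of this problem, building on [3]. They find the threshold $\delta_r^\star$ below which every rate $\delta$ can be imposed on the linearized system through species $r$, and the least number $m_{r,\delta}$ of inputs. Their Riccati feedback, however, reads all the densities.

Missing measurements are usually replaced by a dynamic compensator, which is classical for parabolic equations [4], [5]. The feedback of [2] has no internal state, so its closed loop is again a mean-field system with pairwise forces. Keeping this property leads to static output feedback, for which the Hautus conditions are insufficient even in finite dimensions [6]. Collocated static laws for scalar parabolic equations appear in [7], and underactuated parabolic systems are stabilized in [8]. The related eigenvalue completion theorem of [9] concerns generic complex matrices and requires that the trace can be changed. We know of no earlier determination of the optimal static rate when actuators and sensors are confined to prescribed species.

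Our main result, Theorem 3.2, treats a set $R$ of actuated species whose complement $O$ is measured. At every stationary state and in every dimension, the supremum of the rates of Lipschitz memoryless laws is
$$\min\{\delta_R^\star,\ \delta_O^\star,\ \bar\delta\}$$
when this number is positive, and no positive rate is possible otherwise. Here $\bar\delta$ is the mean eigenvalue of the Hessian on the coupled modes. It can be negative while both Hautus thresholds are positive. Theorem 3.4 shows that no such barrier arises when the actuated species is the one measured.

The obstruction comes from Liouville's formula. The matching construction spreads the damping evenly by fast oscillations. This idea is known from stabilization by rotation [10] and from optimal nonreversible drifts [11], where a whole skew-symmetric matrix is free. Here only one off-diagonal block is free, and the coupling may have any rank.

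Section II defines the feedback laws, Section III proves the general results, and Section IV treats Kuramoto and cell-sorting models. Section V lists what remains open.

*Notation.* We follow [2]. The torus is $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and $\dot H^k=H^k(\mathbb T^d)/\mathbb R$. We write $\ell(M)=\inf\operatorname{Re}\sigma(M)$ and $\mathbb C_+=\{\operatorname{Re}s\ge0\}$. Spaces and gains are real, and are complexified for spectral statements.

## II. Multi-Species Dynamics under Partial Sensing

Let $N\ge2$, $\sigma_i>0$, and $V_i,W_{ij}\in C^2(\mathbb T^d)$ with $W_{ji}(z)=W_{ij}(-z)$. With control potentials $U=(U_i)$, the densities satisfy
$$\partial_t\mu_i=\sigma_i\Delta\mu_i+\nabla\cdot\Big(\mu_i\nabla\Big(V_i+\sum_jW_{ij}*\mu_j+U_i\Big)\Big).$$
Fix a stationary state $\bar\mu$ for $U=0$. Its components are positive and $C^2$ [2, Prop. 2.1].

Let $X_i$ be $\dot H^1$ with inner product $\int\nabla\phi\cdot\nabla\psi\,d\bar\mu_i$, and let $X=\bigoplus_iX_i$. For a set $R$ of species, $P_R$ is the projection onto $X_R=\bigoplus_{i\in R}X_i$. Put $\mathcal I_i\phi=-\nabla\cdot(\bar\mu_i\nabla\phi)$ and $\mathcal I=\operatorname{diag}(\mathcal I_i)$. In the variables $\nu=\mu-\bar\mu$ and $\xi=\mathcal I^{-1}\nu$,
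$$\partial_t\xi=-A\xi-U+Q,\tag{1}$$
where
$$(A\xi)_i=\sigma_i\frac{\nu_i}{\bar\mu_i}+\sum_jW_{ij}*\nu_j,\qquad Q_i=\mathcal I_i^{-1}\nabla\cdot\Big(\nu_i\nabla\Big(\sum_jW_{ij}*\nu_j+U_i\Big)\Big).$$

The Wasserstein Hessian $A$ is self-adjoint and bounded below, with compact resolvent and form domain $Y=(\dot H^2)^N$ [2, Sec. II]. We give $Y$ the equivalent norm $\|\xi\|_Y=\|\nu\|_{L^2}$. Then
$$\|Q\|_X\le C\|\xi\|_Y\big(\|\xi\|_Y+\|\nabla U\|_\infty\big).\tag{2}$$

Set $A_0=\operatorname{diag}(\sigma_i\bar\mu_i^{-1}\mathcal I_i)$. The operator $A-A_0$ is compact on $X$, because $\nabla(W_{ij}*\nu_j)=-\nabla^2W_{ij}*(\bar\mu_j\nabla\xi_j)$. The eigenvalues of $A_0|_{X_i}$ are the nonzero eigenvalues of $\sigma_i(-\Delta+\bar\mu_i^{-1/2}\Delta\bar\mu_i^{1/2})$, whose potential is bounded. Hence $A_0|_{X_i}$ and $A$ obey Weyl's law: their counting functions are asymptotic to positive multiples of $\Lambda^{d/2}$.

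A *memoryless law from $O$ to $R$* is a feedback $U=\kappa(t,P_O\xi)$, where
$$\kappa:[0,\infty)\times P_OY\to X_R\cap(W^{1,\infty})^N$$
is continuous, satisfies $\kappa(t,0)=0$, and is Lipschitz in its second argument, uniformly for bounded $t$. The law *has rate* $\delta\ge0$ if, for some $C$,
$$\|\mu(t)-\bar\mu\|_{L^2}\le Ce^{-\delta t}\|\mu(0)-\bar\mu\|_{L^2},\qquad t\ge0,\tag{3}$$
for the mild solutions starting from all probability densities sufficiently $L^2$-close to $\bar\mu$.

A *linear law with $m$ inputs* is the time-invariant special case
$$U=G\xi=\sum_{j=1}^m\alpha_j\langle\beta_j,\xi\rangle_X=\sum_{j=1}^m\alpha_j\sum_{i\in O}\int\beta_{j,i}\,d(\mu_i-\bar\mu_i),$$
with smooth $\alpha_j\in X_R$ and $\beta_j\in X_O$.

**Proposition 2.1.**

(a) *Let $G=P_RGP_O$ be compact, with $\ell(A+G)>\delta>0$. Then some linear law from $O$ to $R$ has rate $\delta$. If $G$ has rank at most $m$, then $m$ inputs suffice.*

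(b) *Let $\kappa$ satisfy (3), and let $Z\subset Y$ be a finite-dimensional subspace with $\mathcal IZ\subset(L^\infty)^N$. For every $T>0$, the solutions of $\dot\eta=-A\eta-\kappa(t,P_O\eta)$ satisfy*
$$\limsup_{Z\ni\eta(0)\to0}\frac{\|\eta(T)\|_Y}{\|\eta(0)\|_Y}\le Ce^{-\delta T}.\tag{4}$$

*Proof.* (a) In the half-plane $\operatorname{Re}z\le\delta$, we have $\|(A-z)^{-1}\|\to0$ as $|z|\to\infty$. The resolvent of $A+G$ is therefore bounded there, so the inequality $\ell(A+G)>\delta$ survives small bounded perturbations. We may thus replace $G$ by a linear law, without increasing its rank. By (2), the nonlinearity in (1) is then a bounded quadratic map from $Y$ to $X$. The principle of linearized stability [12, Thm. 5.1.1] gives (3).

(b) If $\eta(0)\in Z$ has small norm $\varepsilon$, then $\bar\mu+\mathcal I\eta(0)$ consists of probability densities. Let $\xi$ solve (1) with this initial value. By (2) and (3), $\|Q\|_X\le C_T\varepsilon^2$ on $[0,T]$. Since $\|e^{-tA}\|_{X\to Y}\le C_Tt^{-1/2}$,
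$$\|\xi(t)-\eta(t)\|_Y\le C_T\varepsilon^2+C_T\int_0^t(t-s)^{-1/2}\|\xi(s)-\eta(s)\|_Y\,ds.$$
The singular Gronwall inequality gives $\|\xi(T)-\eta(T)\|_Y=O(\varepsilon^2)$. ∎

By elliptic regularity, eigenvectors of $A$ have bounded densities. The same holds for $A+G$ when $G$ is a linear law. Part (b) applies to finite spans of their real and imaginary parts. In particular, a linear law with rate $\delta$ satisfies $\ell(A+G)\ge\delta$.

## III. Memoryless Feedback Strategies

As in [2], define the Hautus threshold
$$\delta_R^\star=\min\{\lambda:\ker(A-\lambda)\cap\ker P_R\ne\{0\}\},\qquad\min\emptyset=+\infty.$$

### A. Measuring the unactuated species

Let the nonempty sets $R$ and $O$ partition $\{1,\dots,N\}$. On $X_R\oplus X_O$, write
$$A=\begin{pmatrix}A_R&B^*\\B&A_O\end{pmatrix},$$
where $B$ is compact. Let $\mathcal N_R$ be the closed span of the eigenvectors of $A$ lying in $X_R$. These are the eigenvectors of $A_R$ in $\ker B$. Define $\mathcal N_O\subset X_O$ in the same way. The least eigenvalue of $A$ is $\delta_O^\star$ on $\mathcal N_R$ and $\delta_R^\star$ on $\mathcal N_O$.

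The *coupled space* $\mathcal C=(\mathcal N_R\oplus\mathcal N_O)^\perp$ reduces $A$. It splits as $\mathcal C_R\oplus\mathcal C_O$, with $\mathcal C_R\subset X_R$ and $\mathcal C_O\subset X_O$. Set
$$\bar\delta=\frac{\operatorname{tr}(A|_{\mathcal C})}{\dim\mathcal C}\quad\text{if }0<\dim\mathcal C<\infty,$$
and $\bar\delta=+\infty$ otherwise. Finally, put
$$\delta^\times=\min\{\delta_R^\star,\delta_O^\star,\bar\delta\}.$$

We begin with a matrix result, which needs no symmetry.

**Proposition 3.1.** *Let $A_1,A_2$ be real square matrices of total size $n$. Let $B\neq0$ be such that $(A_2,B)$ and $(A_1^\top,B^\top)$ are controllable. For every $\varepsilon>0$, there is a real matrix $G$ such that all eigenvalues of*
$$M_G=\begin{pmatrix}A_1&G\\B&A_2\end{pmatrix}$$
*have real part within $\varepsilon$ of $(\operatorname{tr}A_1+\operatorname{tr}A_2)/n$.*

*Proof.* After a shift, assume $\operatorname{tr}A_1+\operatorname{tr}A_2=0$. Factor $B=B_2C_1$ through $\mathbb R^\rho$, where $\rho=\operatorname{rank}B$. For an integer vector $a$, write $z^a=\operatorname{diag}(z^{a_i})$.

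The controller and observer forms [13, Sec. 6.4] give real polynomial matrices with
$$C_1(z-A_1)^{-1}=D_1^{-1}\Psi_1,\qquad(z-A_2)^{-1}B_2=\Psi_2D_2^{-1}.$$
If $a_i,b_i\ge1$, $1\le i\le\rho$, are the observability and controllability indices, then:

- $D_1=z^a(E_1+O(1/z))$ and $D_2=(E_2+O(1/z))z^b$, with $E_1,E_2$ invertible;
- $\det D_i=\det E_i\,\det(z-A_i)$, and $\sum_i(a_i+b_i)=n$;
- $\Psi_1S_1=z^{a-1}$ and $S_2\Psi_2=z^{b-1}$ for some constant matrices $S_1,S_2$.

The last property holds because, in suitable bases, $\Psi_1^\top$ and $\Psi_2$ are block diagonal with blocks $(1,z,\dots,z^{a_i-1})^\top$ and $(1,z,\dots,z^{b_i-1})^\top$.

With $E=E_1E_2$, we can write
$$D_1D_2=z^{a-1}E\,\big(z^2I+zF+L(z)\big)\,z^{b-1},$$
where $F$ is constant and $L$ is a polynomial in $1/z$. Take $G=-\omega^2S_1EHS_2$, with $H$ to be chosen. A Schur complement gives
$$\det(z-M_G)=\frac{\det(D_1D_2-\Psi_1G\Psi_2)}{\det E}=z^{n-2\rho}\det\big(z^2I+zF+L(z)+\omega^2H\big).\tag{5}$$
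Comparing the coefficients of $z^{n-1}$ shows that $\operatorname{tr}F=0$.

A real traceless matrix has zero diagonal in some orthonormal basis: choose a unit vector $v$ with $v^\top Fv=0$, and continue in $v^\perp$. In this basis, let $H=\operatorname{diag}(1,4,\dots,\rho^2)$. We now let $\omega\to\infty$.

The polynomial (5), divided by $\omega^{2\rho}$, tends to $z^{n-2\rho}\det H$. Hence $n-2\rho$ eigenvalues tend to $0$.

Next, set $z=\pm\mathrm il\omega+y$, with $1\le l\le\rho$ and $y$ bounded. In the last matrix of (5), the $(l,l)$ entry is $\pm2\mathrm il\omega y+O(1)$. The other diagonal entries are $(j^2-l^2)\omega^2+O(\omega)$, and the off-diagonal entries are $O(\omega)$. Its determinant, divided by $\omega^{2\rho-1}$, therefore tends locally uniformly to
$$\pm2\mathrm il\,y\prod_{j\ne l}(j^2-l^2).$$
By Hurwitz's theorem, there is an eigenvalue $\pm\mathrm il\omega+o(1)$. This accounts for the remaining $2\rho$ eigenvalues, so all real parts tend to $0$. ∎

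**Theorem 3.2.** *Let $R$ and $O$ partition the species.*

(i) *No memoryless law from $O$ to $R$ has a rate $\delta>\delta^\times$.*

(ii) *For every $0<\delta<\delta^\times$, some linear law from $O$ to $R$ has rate $\delta$.*

*Proof.* (i) Let $\kappa$ have rate $\delta$, and let $\eta$ be as in Prop. 2.1(b). First take $\eta(0)=\varepsilon e$, where $e$ is a unit eigenvector of $A$ with eigenvalue $\lambda$. If $e\in X_O$, then $\langle\eta(t),e\rangle_X=\varepsilon e^{-\lambda t}$, because $\kappa$ takes values in $X_R$. If $e\in X_R$, then $\eta(t)=\varepsilon e^{-\lambda t}e$, because $\kappa(t,0)=0$. In both cases, letting $T\to\infty$ in (4) gives $\delta\le\lambda$. Thus $\delta\le\min\{\delta_R^\star,\delta_O^\star\}$.

Suppose now that $0<n=\dim\mathcal C<\infty$, and take $\eta(0)\in\mathcal C$. The $\mathcal N_O$-component of $\eta$ stays zero. Hence $x=P_{\mathcal C}\eta$ solves the closed equation
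$$\dot x=-Ax-P_{\mathcal C}\kappa(t,P_Ox).$$
The last term lies in $\mathcal C_R$ and depends only on the $\mathcal C_O$-component of $x$, so it is divergence free. By Liouville's formula, which extends to Lipschitz fields by mollification, the time-$T$ flow multiplies volumes in $\mathcal C$ by $e^{-n\bar\delta T}$.

By (4), this flow maps each sufficiently small ball of radius $\varepsilon$ about $0$ into the ball of radius $C'\varepsilon e^{-\delta T}$, with $C'$ independent of $T$. Therefore $e^{-\bar\delta T}\le C'e^{-\delta T}$ for every $T$, and $\delta\le\bar\delta$.

(ii) If $B=0$, then $\delta^\times=\min\sigma(A)$ and no control is needed. Assume $B\ne0$. Let $\Pi_R^\Lambda$ and $\Pi_O^\Lambda$ be the spectral projections of $A_R$ and $A_O$ on $(-\infty,\Lambda]$, and set $B_\Lambda=\Pi_O^\Lambda B\Pi_R^\Lambda$.

Let $Z_R$ be the smallest $A_R$-invariant subspace containing $\operatorname{Ran}B_\Lambda^*$. Let $Z_O$ be the smallest $A_O$-invariant subspace containing $\operatorname{Ran}B_\Lambda$. Both are finite-dimensional, and $P_{Z_O}B|_{Z_R}=B_\Lambda|_{Z_R}$. By construction, the compression of $A$ to $Z=Z_R\oplus Z_O$ satisfies the hypotheses of Prop. 3.1 for large $\Lambda$.

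An eigenvector $e$ of $A_R$ with eigenvalue at most $\Lambda$ is orthogonal to $Z_R$ exactly when $\Pi_O^\Lambda Be=0$. On a fixed eigenspace, this is equivalent to $Be=0$ once $\Lambda$ is large. Thus $Z_R\subset\mathcal C_R$, and $Z_R$ eventually contains any given eigenvector of $A_R$ in $\mathcal C_R$. The same holds for $Z_O$. For large $\Lambda$, this has two consequences.

- The space $Z$ contains all eigenvectors of $A_R$ and $A_O$ with eigenvalue at most $\delta$. Indeed, these lie in $\mathcal C$ because $\delta<\min\{\delta_R^\star,\delta_O^\star\}$.
- The mean eigenvalue of $A_R\oplus A_O$ on $Z$ exceeds $\delta$. If $\dim\mathcal C<\infty$, then $Z=\mathcal C$ and the mean is $\bar\delta$. Otherwise $\dim Z\to\infty$, and the mean tends to $+\infty$.

Prop. 3.1 now gives $G_0:Z_O\to Z_R$ with $\ell(M_{G_0})>\delta$. For the compact gain $G=(G_0P_{Z_O}-B^*)P_O$,
$$A+G=\begin{pmatrix}A_R&G_0P_{Z_O}\\B&A_O\end{pmatrix}.$$
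This operator is block lower triangular on $(X_R\ominus Z_R)\oplus Z\oplus(X_O\ominus Z_O)$. Its middle block is $M_{G_0}$. Its outer blocks are restrictions of $A_R$ and $A_O$ with spectrum above $\delta$. Hence $\ell(A+G)>\delta$, and Prop. 2.1(a) applies. ∎

The threshold $\bar\delta$ disappears as soon as the controller may store one real number.

**Corollary 3.3.** *Let $R$ and $O$ partition the species, and let $0<\delta<\min\{\delta_R^\star,\delta_O^\star\}$. There are a linear law $G$ from $O$ to $R$, smooth $\alpha\in X_R$ and $\beta\in X_O$, and $\theta>0$ such that*
$$U=G\xi+y\alpha,\qquad\dot y=-\theta y-\langle\beta,\xi\rangle_X$$
*gives (3), locally, for the norm $\|\mu-\bar\mu\|_{L^2}+|y|$.*

*Proof.* By Theorem 3.2, we may assume $0<\dim\mathcal C<\infty$. Choose an eigenvector $\beta\in\mathcal C_O$ of $A_O$, with eigenvalue $\lambda$. Then $B^*\beta\neq0$. Adjoin $y$ to the measured block, replacing $A_O$ and $B$ by
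$$\begin{pmatrix}A_O&0\\\beta^*&\theta\end{pmatrix},\qquad\begin{pmatrix}B\\0\end{pmatrix}.$$
For large $\theta$, the only new left eigenvector on $\mathcal C_O\oplus\mathbb R$ is $(\beta/(\theta-\lambda),1)$. The Hautus test therefore shows that controllability is preserved. The trace has increased by $\theta$, so the mean eigenvalue exceeds $\delta$ for large $\theta$. The triangular argument above and the proof of Prop. 2.1(a) then apply on $X\oplus\mathbb R$. ∎

### B. Measuring only the actuated species

Fix a species $r$ and a rate $0<\delta<\delta_r^\star$. Let $X_u$ be the span of the eigenvectors of $A$ with eigenvalue at most $\delta$, and $\Pi_u$ the projection onto it. We assume $X_u\ne\{0\}$, since otherwise no control is needed. Let $m=m_{r,\delta}$ be the largest multiplicity of these eigenvalues. By [2, Thm. 3.2], there is a linear map $\alpha_0:\mathbb R^m\to X_r$ whose adjoint is injective on each of their eigenspaces, and no smaller $m$ has this property.

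Set $\mathcal A=A-\delta$ and $p(s)=\det(s+\mathcal A|_{X_u})$. For linear maps $\alpha,\beta:\mathbb R^k\to X$ and a $k\times k$ matrix $D$,
$$p(s)\det\big(D+\beta^*(s+\mathcal A)^{-1}\alpha\big)=\det\begin{pmatrix}s+\mathcal A|_{X_u}&-\Pi_u\alpha\\\beta^*|_{X_u}&D+\beta^*(s+\mathcal A)^{-1}(I-\Pi_u)\alpha\end{pmatrix}.\tag{6}$$
The right side has no poles in $\mathbb C_+$. On compact subsets, it changes little when a uniformly small matrix function is added to $D$.

If $D$ is invertible, the zeros of (6) in $\mathbb C_+$ are exactly the points where $s+\mathcal A+\alpha D^{-1}\beta^*$ is not injective. Indeed, both conditions say that the system $(s+\mathcal A)x=\alpha u$, $\beta^*x+Du=0$ has a nonzero solution.

**Theorem 3.4.** *For every $0<\delta<\delta_r^\star$, some linear law from $\{r\}$ to $\{r\}$ with $m_{r,\delta}+1$ inputs has rate $\delta$. No memoryless law acting only on species $r$ has a rate above $\delta_r^\star$, whichever species it measures.*

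*Proof.* The second assertion follows as in Theorem 3.2(i), using an eigenvector in $\ker P_r$. For the first, we construct a dynamic compensator and then imitate it with high modes of species $r$. Put $T(s)=\alpha_0^*(s+\mathcal A)^{-1}\alpha_0$.

*Step 1: a dynamic compensator.* We find real matrices $A_c,B_c,C_c$, where $A_c$ has size $n\ge1$ and simple eigenvalues, such that
$$p\,h\det(I+T+F)\ne0\quad\text{on }\mathbb C_+.\tag{7}$$
Here $h=\det(s-A_c)$ and $F=C_c(s-A_c)^{-1}B_c$. The product is read as a bordered determinant, as in (6), so it depends continuously on $A_c$.

First replace $T$ by $T_u=a^*(s+\mathcal A)^{-1}a$, where $a=\Pi_u\alpha_0$. The product is then the characteristic polynomial of
$$\begin{pmatrix}-\mathcal A|_{X_u}-aa^*&-aC_c\\-B_ca^*&A_c-B_cC_c\end{pmatrix}.$$
This matrix couples the controllable and observable system $(-\mathcal A|_{X_u}-aa^*,a,a^*)$ to an arbitrary strictly proper compensator. An observer-based design makes it Hurwitz.

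The eigenfunction expansion of $T-T_u$ converges uniformly on $\mathbb C_+$. Subtract a long partial sum from $F$, which adds only stable states to $A_c$. The remaining error is uniformly small, and the matrix in (7) is close to $I$ for large $|s|$. Hence (7) holds. It persists after a small perturbation that makes the eigenvalues of $A_c$ simple.

*Step 2: a polynomial matrix of size $m+1$.* Since $A_c$ is similar to a companion matrix, $1/h=c^\top(s-A_c)^{-1}b$ for real vectors $b$ and $c$ that are cyclic for $A_c$ and $A_c^\top$. Write the rows of $C_c$ as $c^\top f_i(A_c)$ and the columns of $B_c$ as $g_j(A_c)b$, with real polynomials of degree less than $n$. Then $F-fg^\top/h$ is a polynomial matrix of degree less than $n$. For $\tau>0$, define
$$\Theta(s)=\begin{pmatrix}(1+\tau s)^nI+F-fg^\top/h&f\\-g^\top&h\end{pmatrix}=\sum_{k=0}^n\Theta_ks^k.$$
Its leading coefficient $\Theta_n=\operatorname{diag}(\tau^nI,1)$ is invertible. For small $\tau$,
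$$p\det\big((T\oplus0)+\Theta\big)=p\,h\det\big((1+\tau s)^nI+T+F\big)\ne0\quad\text{on }\mathbb C_+.\tag{8}$$
For large $|s|$, this follows from $\|T+F\|<1\le|1+\tau s|$. For bounded $s$, it follows from (7). Fix such a $\tau$. Extend $\alpha_0$ by zero to $\mathbb R^{m+1}$, and write $T$ for $T\oplus0$.

*Step 3: high modes of species $r$.* Along a sequence $\omega\to\infty$, we construct isometries $v_1,\dots,v_n:\mathbb R^{m+1}\to X_r$ whose ranges are orthogonal to each other and to $X_u$. They will satisfy $v_j^*\alpha_0\to0$ and
$$\sup_{\zeta\in\mathbb C_+}\big\|(\zeta+\mathcal A/\omega)^{-q}v_j-(\zeta+j)^{-q}v_j\big\|\to0,\qquad1\le q\le n+2.\tag{9}$$

Fix $\varepsilon\in(0,1)$. Let $Z_j$ be the spectral subspace of $A_0|_{X_r}$ for $[j\omega,(j+\varepsilon)\omega]$. Let $\Pi$ be the spectral projection of $\mathcal A$ on $(\theta\omega,\infty)$. By Weyl's law, we can choose $\theta=\theta(\varepsilon)\in(0,1)$ so that $\dim Z_j\ge\dim\ker\Pi+m+1$ for all $j\le n$ and all large $\omega$. Choose $v_j$ with range in $Z_j\cap\operatorname{Ran}\Pi$.

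Put $\mathcal R=(\zeta+\mathcal A/\omega)^{-1}\Pi$ and $\mathcal R_0=(\zeta+A_0/\omega)^{-1}|_{Z_j}$. Their norms are at most $1/\theta$ and $1$. On $Z_j$,
$$\Pi\mathcal R_0-\mathcal R=\omega^{-1}\mathcal R(\mathcal A-A_0)\mathcal R_0.$$
Iteration gives $\|\mathcal R^qv_j-\Pi\mathcal R_0^qv_j\|\le Cq\theta^{-q}/\omega$. Also $\|\mathcal R_0^q-(\zeta+j)^{-q}\|\le q\varepsilon$. Since $\Pi v_j=v_j$, we obtain (9) by letting $\varepsilon\to0$ and $\omega\to\infty$ fast enough. Finally, $v_j^*\alpha_0\to0$ because the spectral intervals tend to infinity.

*Step 4: imitation of $\Theta$.* Set $\alpha=\alpha_0+\sum_jv_j$, $\Gamma_0=I$, and
$$\Gamma_j(\zeta)=v_j^*(\zeta+\mathcal A/\omega)^{-1}\alpha,\qquad1\le j\le n.$$
By (9), $\Gamma_j\to(\zeta+j)^{-1}I$ uniformly on $\mathbb C_+$, together with $n+1$ derivatives.

Let $w(\zeta)=\prod_{j=1}^n(1+\zeta/j)$. The functions $1$ and $(\zeta+j)^{-1}$ span the same space as the functions $\zeta^k/w$, $0\le k\le n$. An element of this space is determined by its Taylor polynomial of degree $n$ at $0$. For large $\omega$, there are therefore unique real matrices $M_{kj}$ such that $\Phi_k=\sum_{j=0}^nM_{kj}\Gamma_j$ and $\zeta^kI/w$ agree to order $n$ at $0$. These matrices converge as $\omega\to\infty$, so Taylor's formula gives
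$$\|\Phi_k(\zeta)-\zeta^kI/w(\zeta)\|\le o(1)\min\{|\zeta|,1\}^{n+1}.$$
Consequently, $\Phi(s)=\sum_k\omega^k\Theta_k\Phi_k(s/\omega)$ satisfies, uniformly on $\mathbb C_+$,
$$\|\Phi(s)-\Theta(s)/w(s/\omega)\|\le o(1)\min\{|s|,\omega\}^n.\tag{10}$$

By construction, $\Phi(s)=D+\beta_1^*(s+\mathcal A)^{-1}\alpha$ for a real matrix $D$ and a map $\beta_1:\mathbb R^{m+1}\to X_r$. With $\beta=\alpha_0+\beta_1$, (9) gives
$$D+\beta^*(s+\mathcal A)^{-1}\alpha=T(s)+\Phi(s)+O(1/\omega).\tag{11}$$

For $|s|\ge s_0$, the least singular value of $\Theta(s)/w(s/\omega)$ is at least $c\min\{|s|,\omega\}^n$, with $s_0$ and $c>0$ independent of $\omega$. Increase $s_0$ so that $cs_0^n\ge4$ and $\|T\|\le1$ in this region. For large $\omega$, (10) shows that (11) has a bounded inverse there. Letting $s\to\infty$, we see that $D$ is invertible.

For $|s|\le s_0$, the matrix (11) equals $T+\Theta+o(1)$. By (8), the function (6) has no zeros there either. Thus $\ell(A+\alpha D^{-1}\beta^*)>\delta$, and Prop. 2.1(a) concludes the proof. ∎

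Corollary 4.3 below shows that the additional input cannot always be removed.

## IV. Examples

In this section $V_i=0$. At the uniform state, $A$ acts on the Fourier mode $k\ne0$ by the matrix
$$4\pi^2|k|^2\big(\sigma_i\mathbf 1_{\{i=j\}}+\widehat W_{ij}(k)\big)_{i,j}.$$
For two species, $\mathcal C$ consists of the modes of both species in $S=\{k\ne0:\widehat W_{12}(k)\neq0\}$. Hence $\bar\delta=+\infty$ if $S$ is infinite. If $S$ is finite and nonempty,
$$\bar\delta=\frac{2\pi^2}{|S|}\sum_{k\in S}|k|^2\big(\sigma_1+\sigma_2+\widehat W_{11}(k)+\widehat W_{22}(k)\big).\tag{12}$$
The cross-interaction enters only through its Fourier support. From now on, $d=1$ and $\sigma_i=1$.

### A. The Kuramoto and cell-sorting models

The two-community Kuramoto model in [2] has $W_{ij}(x)=-K_{ij}\cos2\pi x$, with $K_{11}=K_{22}=K_s$ and $K_{12}=K_{21}=K_c\ne0$. The cell-sorting model there, with nonzero coupling, has $W_{11}=W_{22}=0$ and an even cross-kernel for which $S$ is the set of odd integers. In both models, $\delta_1^\star=16\pi^2$ at the uniform state, and $\delta_1^\star=+\infty$ whenever $\bar\mu_2$ is nonuniform [2, Cors. 4.1 and 4.2].

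**Corollary 4.1.** *Let $R=\{1\}$ and $O=\{2\}$. At the uniform state,*
$$\delta^\times=\min\{16\pi^2,\ 2\pi^2(2-K_s)\}$$
*for the Kuramoto model, and $\delta^\times=16\pi^2$ for the cell-sorting model. At every other stationary state of either model, $\delta^\times=+\infty$.*

*Proof.* Both models are invariant under exchange of the species, so the quoted results also give $\delta_2^\star$. The claims at the uniform state then follow from the description of $\mathcal C$ and from (12).

Suppose that one component of a stationary state is uniform, say $\bar\mu_2$. For cell sorting, species 1 then feels a constant potential. For Kuramoto, $W_{21}*\bar\mu_1$ must be constant, so $\widehat{\bar\mu}_1(\pm1)=0$ and species 1 again feels a constant potential. In both cases $\bar\mu_1$ is uniform. At every other stationary state, therefore, both components are nonuniform. Then $\delta_1^\star=\delta_2^\star=+\infty$, so $\mathcal C=X$ and $\bar\delta=+\infty$. ∎

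The experiment in [2] uses $K_s=3$, so $\delta^\times=-2\pi^2$. No memoryless law from species 2 to species 1 satisfies (3), even with $\delta=0$. This holds for every coupling $K_c\neq0$ and any number of inputs.

Now add $\varepsilon\cos4\pi x$ to $W_{12}$ and $W_{21}$, with any $\varepsilon\ne0$. The first-harmonic block of $A$ is unchanged. Nevertheless, the Hautus thresholds become $36\pi^2$ and (12) gives $\delta^\times=7\pi^2$. The feedback can now borrow damping from the second harmonic.

### B. A chain of Kuramoto communities

Theorem 3.2 assumes that every species is actuated or measured. The next example shows that its formula can fail otherwise. Take $N$ Kuramoto communities whose coupling matrix $K$ is symmetric and tridiagonal, with all $K_{i,i+1}\ne0$.

At the uniform state, the first-harmonic block $M=2\pi^2(2I-K)$ has simple eigenvalues $\lambda_1<\dots<\lambda_N$. Its eigenvectors have nonzero first and last entries, so $\delta_1^\star=\delta_N^\star=16\pi^2$. Let $z_1\in(\lambda_1,\lambda_2)$ be the smallest critical point of $q(z)=\det(M-z)$.

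**Corollary 4.2.** *At the uniform state, the maximum of $\ell(A+G)$ over linear laws from $\{N\}$ to $\{1\}$ is $\min\{16\pi^2,z_1\}$.*

*Proof.* Split $X$ into the higher harmonics of species $2,\dots,N$, the first harmonics of all species, and the higher harmonics of species 1. The operator $A+G$ is block triangular, and its outer blocks have least eigenvalue $16\pi^2$.

The middle block is $M\otimes I_2+e_1e_N^\top\otimes G_1$, where $G_1$ is an arbitrary real $2\times2$ matrix. Triangularize $G_1$ over $\mathbb C$. The eigenvalues of the block are then the roots of $q-c$, where $c$ runs over a fixed nonzero real multiple of the eigenvalues of $G_1$. By the Gauss–Lucas theorem, $q-c$ has a root with real part at most $z_1$.

For equality, take $G_1$ scalar with $c=q(z_1)$. Substituting $z=z_1-(z_1-\lambda_1)\zeta$ gives
$$q(z)/c=(1-\zeta)\prod_{j\ge2}(1+b_j\zeta),\qquad b_j>0,$$
and $q'(z_1)=0$ gives $\sum_jb_j=1$. Suppose that this product equals $1$ at $\zeta=x+\mathrm iy$, with $x>0$ and, by conjugation, $y\ge0$.

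If $y=0$, then $x<1$ and the product is at most $(1-x)e^x<1$. If $y>0$, taking moduli gives $|1-\zeta|<1$. The angle $\varphi=-\arg(1-\zeta)\in(0,\pi)$ then satisfies $\varphi\ge\sin\varphi>y$. On the other hand, $0<\sum_j\arg(1+b_j\zeta)<y$. The product thus has argument in $(-\pi,0)$. Both cases are impossible, so all roots of $q-c$ have real part at least $z_1$. ∎

For $N\ge3$, $z_1$ lies strictly below the mean of the $\lambda_j$. If $K_{ii}=K_s$ and $K_{i,i+1}=K_c$ for all $i$, then
$$z_1-\lambda_1<\lambda_2-\lambda_1\le\frac{6\pi^4|K_c|}{(N+1)^2}.$$
End-to-end linear feedback therefore improves the uncontrolled spectral bound by only $O(N^{-2})$. Measuring the actuated end gives every rate below $16\pi^2$, for every $N$.

### C. Necessity of the additional input

Take two Kuramoto communities with $K_{11}=3$, $K_{12}=K_{21}=1$, and $K_{22}=9/2$. At the uniform state, $M$ has eigenvalues $-6\pi^2$ and $-\pi^2$, with eigenvectors $(1,2)/\sqrt5$ and $(2,-1)/\sqrt5$. Hence $\delta_1^\star=16\pi^2$, and $m_{1,\delta}=2$ for $0<\delta<16\pi^2$.

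**Corollary 4.3.** *At this state, linear laws from $\{1\}$ to $\{1\}$ with three inputs achieve every rate in $(0,16\pi^2)$. Every such law with two inputs has $\ell(A+G)<0$.*

*Proof.* The first claim is Theorem 3.4. For the second, let $G=\alpha\beta^*$ with $\alpha,\beta:\mathbb R^2\to X_1$. If $\Pi_k$ projects onto the harmonics $\pm k$ of species 1, then
$$\pi^2P_1(A+\pi^2s)^{-1}P_1=\Big(\frac{1/5}{s-6}+\frac{4/5}{s-1}\Big)\Pi_1+\sum_{k\ge2}\frac{\Pi_k}{s+4k^2}.$$
Put $h(s)=\prod_{k\ge2}(1+s/(4k^2))$ and
$$\chi(s)=\big[(s-6)(s-1)h(s)\big]^2\det\big(I_2+\beta^*(A+\pi^2s)^{-1}\alpha\big).$$
After multiplication by $(s-6)(s-1)h(s)$, each matrix entry is entire and bounded by $C(1+|s|)^2h(|s|)$. Thus $\chi$ is entire of order at most $1/2$. With $g=\det(\pi^{-2}\beta^*\Pi_1\alpha)$,
$$\chi(6)=h(6)^2g,\qquad\chi(1)=16\,h(1)^2g.$$

Suppose that $\ell(A+G)\ge0$. By (6) with $\delta=0$, $\chi$ has no zeros with positive real part, and in particular $g\ne0$. By Hadamard's theorem, $\chi$ is a constant times a product of linear factors. Each factor has nondecreasing modulus on $(0,\infty)$. Hence $|\chi(6)|\ge|\chi(1)|$, that is, $h(6)\ge4h(1)$. This contradicts
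$$\frac{h(6)}{h(1)}=\prod_{k\ge2}\Big(1+\frac5{4k^2+1}\Big)<e^{5/4}<4.\qquad∎$$

## V. Conclusion

The full-state measurement in [2] can be reduced to the actuated species with no loss of rate, at the price of at most one input. Measuring the other species instead imposes a second Hautus threshold and the trace barrier $\bar\delta$, and no other obstruction. For two species with one of them actuated, this determines the optimal rate of Lipschitz memoryless feedback for every choice of measured species.

Our constructions use large gains, and we have not estimated their basins of attraction. The obstructions concern the estimate (3) and do not cover non-Lipschitz laws. The least number of inputs in Theorem 3.2 remains open, as does a general formula when some species are neither actuated nor measured.
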